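# A midpoint argument for the convergence of the exponential penalty path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez proved that, for a convex program with quasi-analytic data and a nonempty compact optimal set, the exponential penalty path converges to the absolute minimizer. We give a short self-contained proof of this theorem. A single strict inequality, obtained at the midpoint of two optimal solutions, excludes a second cluster point without any reference to the minimax hierarchy that defines the absolute minimizer. The same inequality then shows that this hierarchy stops and has the limit as its only solution. Under the same hypotheses, we also determine which vanishing errors in the penalized value are small enough to preserve the convergence.

**Keywords.** Convex programming, exponential penalty, optimal path, absolute minimizer, quasi-analytic functions.

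**AMS subject classifications.** 90C25, 90C31.

## 1 Introduction

Let $I=\{1,\dots,m\}$ with $m\ge1$. Let $f_0:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, and let $f_i:\mathbb R^n\to\mathbb R$ be convex for $i\in I$. We study the program

$$(P)\qquad \alpha:=\min_{x\in\mathbb R^n}\{f_0(x)\mid f_i(x)\le 0,\ i\in I\},$$

with $\alpha$ finite and optimal set $S$, together with its penalized versions

$$(P_r)\qquad \min_{x\in\mathbb R^n}F_r(x),\qquad F_r(x):=f_0(x)+r\sum_{i\in I}\exp[f_i(x)/r],\qquad r>0.$$

When $S$ has more than one point, one asks which of them, if any, is selected by the solutions of $(P_r)$ as $r\to0^+$. Cominetti and San Martín [7] answered this for linear programs. Alvarez [2] showed that if $S$ is nonempty and compact and all the $f_i$ are quasi-analytic, then the solutions converge to the *absolute minimizer*, a point defined by a hierarchy of minimax problems. His theorem has recently been applied to the computation of the nucleolus [9]. For other penalties and weaker regularity assumptions see [5, 6], and for exponential losses on lexicographically stable sets see [1].

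The proof in [2] first constructs the absolute minimizer. It then follows a cluster point through the hierarchy, with a new cancellation and a new passage to the limit at each level. It also relies on compactness results from [4] and on an invariance property from [3].

Our purpose is to take the hierarchy out of the convergence proof. Given two distinct optimal solutions $a$ and $b$, let $g$ be the maximum of those $f_i$ that are not constant on $[a,b]$. We show, by one passage to the limit, that $g(a)<g(b)$ whenever $a$ is a cluster point. Since $g$ is unchanged when $a$ and $b$ are exchanged, there cannot be two cluster points. To identify the limit it is then enough to compare finite maxima, and the existence and uniqueness of the absolute minimizer come out as consequences. Only elementary facts on convex functions are used.

We keep from [2] the device of translating the penalized minimizer so that the constant terms drop out. Comparing two vectors only on the coordinates where they differ is the idea behind the *discrimin* order [8], and midpoints are a standard way to prove uniqueness of lexicographic optima (see [1, Theorem 2]). As we recall it, [5] also describes the limit without recursion. We have not been able to consult the texts of [5, 6], so our comparison of proofs is with [2].

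## 2 Absolute minimizer and quasi-analytic data.

We recall the construction of [2], applied to $\min_{x\in S}\max_{i\in I}f_i(x)$. Start from $S_0:=S$ and $J_0:=I$. As long as $J_t\neq\emptyset$, let $S_{t+1}$ be the optimal set of

$$(H_t)\qquad \mu_t:=\min_{x\in S_t}\ \max_{i\in J_t}f_i(x),$$

and obtain $J_{t+1}$ from $J_t$ by deleting the indices $i$ for which $f_i\equiv\mu_t$ on $S_{t+1}$. By construction,

$$S_t\text{ is convex, and } f_i\text{ is constant on }S_t\text{ for each } i\in I\setminus J_t. \tag{1}$$

If the scheme stops with $J_p=\emptyset$ and $S_p$ is a single point, that point is the *absolute minimizer*. We do not assume that this happens; it will be part of the conclusion.

**Definition 2.1** [3] *A function is* quasi-analytic *if, whenever it is finite and constant on a segment $[a,b]$ with $a\ne b$, it is constant on the line containing that segment.*

For the rest of the paper, $S$ is nonempty and compact and $f_0,\dots,f_m$ are quasi-analytic. The next two lemmas are known (see [3] and [10, §8] for the first, and [4] for results like the second). We include direct proofs.

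**Lemma 2.2** *Let $a\neq b$ and $0\le i\le m$. If $f_i$ is finite and constant on $[a,b]$, then $f_i(x+d)\le f_i(x)$ for every $x\in\mathbb R^n$ and every multiple $d$ of $b-a$. Consequently, $f_0,\dots,f_m$ cannot all be finite and constant on $[a,b]$.*

**Proof.** For $0<t<1$ we have $f_i(a+d/t)=f_i(a)$, so

$$f_i\big((1-t)x+ta+d\big)\le(1-t)f_i(x)+tf_i(a).$$

Let $t\to0^+$ and use lower semicontinuity. If this applied to every $i$, we would have $S+(b-a)\subset S$, which no nonempty bounded set satisfies. □

**Lemma 2.3** *Let $r_k>0$ and $x_k\in\mathbb R^n$.*

(i) *If $r_k\to0$, $x_k\to a$ and $\limsup F_{r_k}(x_k)\le\alpha$, then $a\in S$.*

(ii) *If $r_k$ and $F_{r_k}(x_k)$ are bounded above, then $(x_k)$ is bounded.*

**Proof.** (i) By lower semicontinuity, $f_0(a)\le\alpha$ and $f_0(x_k)$ is bounded below. Hence, for some $C>0$, all $i\in I$ and large $k$, we have $r_k\exp[f_i(x_k)/r_k]\le C$. Thus $f_i(x_k)\le r_k\ln(C/r_k)\to0$, and $a$ is feasible.

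(ii) We may assume that $0\in S$ and $\alpha=0$. For $0<\lambda\le1$, convexity gives $f_i(\lambda x)\le\lambda f_i(x)$ for $i=0,\dots,m$, and therefore $F_{\lambda r}(\lambda x)\le\lambda F_r(x)$. Suppose that $|x_k|\to\infty$ along a subsequence. Fix $\rho>\max_{x\in S}|x|$ and put $\lambda_k:=\rho/|x_k|\to0$. By (i), applied with the parameters $\lambda_kr_k$, the points $\lambda_kx_k$ have a cluster point in $S$. Its norm is $\rho$, a contradiction. □

## 3 Convergence of the optimal path.

**Theorem 3.1** (Alvarez [2]) *Suppose that $S$ is nonempty and compact and that $f_0,\dots,f_m$ are quasi-analytic. Then $(P_r)$ has exactly one solution $x(r)$ for every $r>0$, and $x(r)$ tends to a limit $x^*$ as $r\to0^+$. The scheme $(H_t)$ stops after $p\le m$ steps with $S_p=\{x^*\}$, so $x^*$ is the absolute minimizer.*

**Proof.** *The path.* The function $F_r$ is lower semicontinuous, is at most $\alpha+mr$ on $S$, and has bounded sublevel sets by Lemma 2.3(ii). So it attains its minimum. If $a\ne b$ were two minimizers, then $F_r$ would be constant on $[a,b]$, and each of its convex summands would be affine there. The logarithm of a nonconstant positive affine function is not convex, so $f_1,\dots,f_m$, and then $f_0$, would be constant on $[a,b]$. This contradicts Lemma 2.2. Since $F_r(x(r))\le\alpha+mr$, Lemma 2.3 shows that $x(r)$ stays bounded as $r\to0^+$ and that its cluster points lie in $S$.

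*Convergence.* For distinct $a,b\in S$, set

$$M_{ab}:=\{i\in I\mid f_i\text{ is not constant on }[a,b]\},\qquad g_{ab}:=\max_{i\in M_{ab}}f_i .$$

As $f_0\equiv\alpha$ on $[a,b]$, the set $M_{ab}$ is nonempty by Lemma 2.2. We claim that

$$g_{ab}(a)<g_{ab}(b)\qquad\text{for every cluster point } a\text{ and every } b\in S\setminus\{a\}. \tag{2}$$

Write $g=g_{ab}$ and let $d$ be a multiple of $b-a$. By Lemma 2.2, translation by $d$ increases neither $f_0$ nor any $f_i$ with $i\in I\setminus M_{ab}$. The remaining terms of $F_r$ add up to a number between $r\exp[g/r]$ and $mr\exp[g/r]$. Hence, for $x\in\operatorname{dom}f_0$,

$$F_r(x+d)-F_r(x)\le mr\exp[g(x+d)/r]-r\exp[g(x)/r]. \tag{3}$$

At $x=x(r)$ the left-hand side is nonnegative, so

$$g(x(r))\le g(x(r)+d)+r\ln m .$$

Let $c$ be the midpoint of $[a,b]$, take $d=c-a$, and let $r\to0^+$ along a sequence for which $x(r)\to a$. This gives the first inequality in

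$$g(a)\le g(c)<\max\{g(a),g(b)\}.$$

The second holds because a nonconstant convex function on a segment cannot attain its maximum at the midpoint, so that $f_i(c)<\max\{f_i(a),f_i(b)\}$ for each $i\in M_{ab}$. This proves (2).

Since $g_{ab}=g_{ba}$, two distinct cluster points would give $g_{ab}(a)<g_{ab}(b)<g_{ab}(a)$. Therefore $x(r)$ converges to some $x^*\in S$.

*The limit.* Suppose that $x^*\in S_t$, as is the case for $t=0$. By (1), every other point $b\in S_t$ satisfies $\emptyset\neq M_{x^*b}\subset J_t$. In particular, if $J_t=\emptyset$ then $S_t=\{x^*\}$.

If $J_t\ne\emptyset$, use (2) for the indices in $M_{x^*b}$, and $f_i(x^*)=f_i(b)$ for the others. This gives $\max_{J_t}f_i(x^*)\le\max_{J_t}f_i(b)$, so $x^*\in S_{t+1}$. Moreover, any $j\in J_t$ with $f_j(x^*)=\mu_t$ is deleted at this step. Otherwise $j\in M_{x^*b}$ for some $b\in S_{t+1}$, and (2) yields $\mu_t\le g_{x^*b}(x^*)<g_{x^*b}(b)\le\mu_t$. The scheme thus stops after at most $m$ steps, with $x^*$ as its only solution. □

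REMARK. The paper [2] closes by asking what happens when $(P_r)$ is solved inexactly. For exponential losses on lexicographically stable sets, a sufficient tolerance is given in [1, Theorem 5]. In the present setting, with errors measured in the value of $F_r$, inequality (3) gives the exact threshold. Put

$$\tau:=\min_{b\in S\setminus\{x^*\}}g_{x^*b}(x^*),$$

with $\tau:=+\infty$ if $S=\{x^*\}$. When finite, $\tau$ is one of the numbers $f_i(x^*)$.

**Proposition 3.2** *Under the hypotheses of Theorem 3.1, let $\varepsilon(r)>0$ tend to $0$ as $r\to0^+$, and set $\sigma:=\limsup_{r\to0^+}r\ln\varepsilon(r)$. Every family $y(r)$ with $F_r(y(r))\le\min F_r+\varepsilon(r)$ converges to $x^*$ as $r\to0^+$ if and only if $\sigma\le\tau$.*

**Proof.** Let $\sigma\le\tau$. By Lemma 2.3, $y(r)$ stays bounded as $r\to0^+$ and its cluster points lie in $S$. Suppose that $b\neq x^*$ is one of them, and put $g=g_{x^*b}$ and $d=x^*-b$. At $x=y(r)$, inequality (3) gives

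$$r\exp[g(y(r))/r]\le mr\exp[g(y(r)+d)/r]+\varepsilon(r).$$

Apply $r\ln(\cdot)$ and pass to the limit along a sequence for which $y(r)\to b$. Since $\sigma\le\tau\le g(x^*)$, we obtain $g(b)\le\max\{g(x^*),\sigma\}=g(x^*)$, contrary to (2).

Now let $\sigma>\tau$. Choose $b\in S\setminus\{x^*\}$ such that $g=g_{x^*b}$ satisfies $g(x^*)=\tau$. Then choose a small nonzero multiple $d$ of $b-x^*$ with $g(x^*+d)<\sigma$. Take $r_k\to0^+$ with $r_k\ln\varepsilon(r_k)\to\sigma$. For large $k$, (3) gives

$$F_{r_k}(x(r_k)+d)-\min F_{r_k}\le mr_k\exp[g(x(r_k)+d)/r_k]\le\varepsilon(r_k).$$

Set $y(r):=x(r)+d$ for these values $r=r_k$, and $y(r):=x(r)$ otherwise. This family meets the tolerance and has the cluster point $x^*+d\ne x^*$. □

## References

[1] J. Abernethy, R.E. Schapire, U. Syed: Lexicographic optimization: algorithms and stability, arXiv:2405.01387, 2024.

[2] F. Alvarez: Absolute minimizer in convex programming by exponential penalty, J. Convex Anal. 7, no. 1: 197–202, 2000.

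[3] H. Attouch, R. Cominetti: $L^p$ approximation of variational problems in $L^1$ and $L^\infty$, Nonlinear Anal. 36, no. 3: 373–399, 1999.

[4] A. Auslender, R. Cominetti, M. Haddou: Asymptotic analysis for penalty and barrier methods in convex and linear programming, Math. Oper. Res. 22, no. 1: 43–62, 1997.

[5] T. Champion: Tubularity and asymptotic convergence of penalty trajectories in convex programming, SIAM J. Optim. 13: 212–227, 2002.

[6] R. Cominetti: Nonlinear averages and convergence of penalty trajectories in convex programming, in Ill-posed Variational Problems and Regularization Techniques, Lecture Notes in Econom. and Math. Systems 477, Springer: 65–78, 1999.

[7] R. Cominetti, J. San Martín: Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Programming 67: 169–187, 1994.

[8] P. Fortemps, M. Pirlot: Conjoint axiomatization of Min, DiscriMin and LexiMin, Fuzzy Sets and Systems 148: 211–229, 2004.

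[9] H. Kera, T. Yamauchi, S.G. Nagarajan: Rethinking least-core computation in contextual-distractor games, arXiv:2610.06087, 2026.

[10] R.T. Rockafellar: Convex Analysis, Princeton University Press, Princeton, 1970.
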